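# Difference-in-Differences with Many Unrecorded Events: Identification from Early-Confounded Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staggered Difference-in-Differences (DiD) is biased when other events cluster around the target event. I give conditions under which this bias can be removed without observing those events, even if they are correlated, interact with each other, and have heterogeneous dynamic effects. Their effects must be bounded, an early onset must move the outcome by a minimum amount in a direction common to all units, and some units in each group must experience all of them before treatment. For these units I assume distributional parallel trends and a representative target effect that is mean independent of early outcome changes. With sub-Gaussian outcome changes, the target effect is then a limit of exponentially weighted DiDs. If onset directions are stable over time, three pre-treatment periods suffice for any finite number of events. Otherwise, $m+1$ periods suffice for up to $K$ events exactly when $K<2^{m-1}$. For stable directions and known bounds, I also derive minimax rates. They improve to $n^{-1/2}$ when the events are independent of the rest of the outcome and their early effects take finitely many values, none of them rare.

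&nbsp;

A worker who loses her job may, within the same few years, fall ill, separate from her partner, and start caring for a parent. An earnings register dates the job loss and none of the rest. If her earnings stay low, how much of the decline belongs to the job loss? Tsai (2024) calls the resulting error the *omitted event bias*, and finds that the timing correlation behind it can be undetectable before treatment. His Double DiD removes the bias from one additive confounding event whose dates are known. He also cautions that events left out of the analysis continue to bias the estimate.

This paper removes the bias without the dates. An absorbing event cannot happen twice, so a unit that has already experienced every confounding event cannot be hit by a new one. Such units cannot be picked out individually. However, weighting the data by an exponential function of early outcome changes concentrates all the weight on them, if the direction of the weighting is right. With $m$ early changes there are $2^m$ candidate directions, and each event spoils at most one.

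I obtain three results. All of them require bounded confounding effects, onsets of a minimum size and a common sign, and a positive chance of experiencing all events early.

1. **A sharp identification result.** Suppose outcome changes are sub-Gaussian, and early-confounded units satisfy distributional parallel trends and have a representative target effect given their early changes. Then two early changes identify the target effect under any finite number of events with time-invariant signs. If signs vary over time, $m$ changes identify it under up to $K$ events if and only if $K<2^{m-1}$ (Theorems 1 and 2).
2. **Weaker distributional conditions under independence.** If the events add to the rest of the outcome and are independent of it, the tail condition can be dropped. If the remaining early changes are also Gaussian, the event-free outcome needs only parallel trends in means, and the target effect may depend freely on those changes (Theorem 3).
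3. **Minimax rates.** With stable signs and known bounds, the minimax error is $\exp(-\Theta(\sqrt{\log n}))$ in the first model. It is $n^{-\Theta(1/\log\log n)}$ under independence and distributional parallel trends. It is $\Theta(n^{-1/2})$ if, in addition, the early effects take finitely many values with probabilities bounded below (Theorem 4).

Existing methods for several events use their dates (de Chaisemartin and D'Haultfœuille, 2023; Tsai, 2024; Norris Keiller, 2026). For unobserved confounders, Rambachan and Roth (2023) and Wang et al. (2026) give bounds. Point identification has relied on a proxy (Freyaldenhoven, Hansen and Shapiro, 2019) or on latent differences that pre-treatment outcomes reveal (Callaway and Tsyawo, 2023; Ishimaru, 2026). In the latter models, more latent dimensions require more pre-treatment periods. Here there is no proxy, the groups may have identical pre-treatment distributions, and the number of periods needed is constant or logarithmic in the number of events. The price is the structure I place on early onsets, so the assumptions are not nested.

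Several ideas are borrowed. Comparing treated and control units within an already-confounded cohort is Tsai's strategy. Reaching a subpopulation through a limit is identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010). Jochmans, Henry and Salanié (2017) use tails to separate mixtures, and Carpentier et al. (2021) use exponential transforms against one-sided contamination. Bonhomme and Sauder (2011) bring characteristic functions to DiD, and Gassiat, Le Corff and Lehéricy (2022) use analytic continuation to eliminate unknown noise. One lower bound uses moment matching, as in Cai and Low (2011).

## 1 Setup

I use the group-time framework of Callaway and Sant'Anna (2021) and Tsai (2024). There are periods $1,\dots,T$. A unit has a target date $G$ and unrecorded dates $H=(H_1,\dots,H_K)$, each in $\{2,\dots,T,\infty\}$. Thus every event occurs at most once, and none occurs in period 1. Potential outcomes $Y_s(g,h)$ are integrable, and $Y_s=Y_s(G,H)$. The data are i.i.d. draws of $(Y_1,\dots,Y_T,G)$. Neither $H$ nor $K$ is observed.

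Fix $m\ge1$ and $m+2\le g\le t$. The treated group ($D=1$) has $G=g$, and the control group ($D=0$) has $G>t$. Both have positive probability, and $\mathbb E_d$ denotes expectation in group $d$. Writing $\infty$ also for the vector with no events, the parameter of interest is Tsai's target effect

$$\tau\equiv\mathbb E_1[Y_t(g,\infty)-Y_t(\infty,\infty)].$$

I call periods $2,\dots,m+1$ *early*, and call $h$ an *early cohort* if all $K$ of its dates are early. Define

$$W\equiv(Y_s-Y_1)_{s=2}^{m+1},\qquad Z\equiv Y_t-Y_{g-1},\qquad B_s(h)\equiv Y_s(\infty,h)-Y_s(\infty,\infty).$$

The joint effect $B_s(h)$ of the unrecorded events is random across units and need not be additive across events.

**Assumption 1 (No Anticipation).** *A potential outcome in period $s$ is unchanged when any date later than $s$ is replaced by $\infty$.*

**Assumption 2 (Visible Onset).** *There are $c,M>0$ and nonrandom signs $e_{ks}\in\{-1,1\}$ such that, almost surely, $|B_s(h)|\le M$ for all $s,h$, and*

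$$e_{ks}\,[B_s(h^{k\to s})-B_s(h)]\ge c$$

*for every $k$, every early $s$, and every $h$ with $h_k>s$. Here $h^{k\to s}$ is $h$ with its $k$-th date set to $s$.*

The signs are unknown, and the inequality restricts only the period of onset. Afterwards an effect may grow, fade, or reverse. I say signs are *stable* if $m\geq 2$ and $e_{k2}=e_{k3}$ for every $k$.

**Assumption 3 (Overlap).** *There is $\kappa>0$ such that $P(H=h\mid D,\mathcal Y)\ge\kappa$ almost surely for every early cohort $h$, where $\mathcal Y$ collects all $Y_s(\infty,h')$ with $s\le m+1$.*

The dates may depend on each other, on outcome shocks, and on the effects. They may also coincide with the target date.

It is not enough for each event to have its own early precedent. Suppose every unit has exactly one of two events early, and treated units have the other in period $g$, where it adds a constant to the outcome. That constant cannot be distinguished from $\tau$.

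**Assumption 4 (Parallel Trends in Early Cohorts).** *For every early cohort $h$, the law of $(Y_s(\infty,h)-Y_1)_{s\le t}$ given $H=h$ is the same in both groups.*

**Assumption 5 (Parallel Treatment Effects).** *For every early cohort $h$,*

$$\mathbb E_1[Y_t(g,h)-Y_t(\infty,h)\mid W,H=h]=\tau .$$

These strengthen Tsai's mean restrictions, but only for early cohorts. Assumption 5 is substantive. It allows heterogeneous target effects, yet rules out their dependence, in mean, on early changes or on having been confounded early.

**Assumption 6 (Light Tails).** *For some $S$ and both $d$, $\mathbb E_d\exp\{(\|W\|^2+Z^2)/S^2\}\le2$.*

## 2 Identification

### 2.1 Tilted DiD

Define the *tilted DiD* as

$$\Delta(\theta)\equiv\frac{\mathbb E_1[Ze^{\theta'W}]}{\mathbb E_1[e^{\theta'W}]}-\frac{\mathbb E_0[Ze^{\theta'W}]}{\mathbb E_0[e^{\theta'W}]}.\tag{1}$$

The usual DiD is $\Delta(0)$. For signs $\sigma=(\sigma_2,\dots,\sigma_{m+1})$ and $\rho>1$, let $\theta(\sigma,\rho)$ have entries $\theta_s=\sigma_s\rho^{m+1-s}$, so that earlier periods dominate later ones. The unrecorded events contribute $U(H)$ to $\theta'W$, where

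$$U(h)\equiv\sum_{s=2}^{m+1}\theta_sB_s(h).$$

Call $\sigma$ *good* if, for every event $k$, there is an early $s$ with $e_{ks}=\sigma_s$. Event $k$ excludes only $\sigma=-(e_{k2},\dots,e_{k,m+1})$.

**Lemma 1.** *Under Assumptions 1 and 2, let $\sigma$ be good, $\rho\ge1+2M/c$, and $\theta=\theta(\sigma,\rho)$. There is a nonrandom early cohort $h^*$ such that, almost surely,*

$$U(h)\le U(h^*)-c\quad\text{for all }h\ne h^*.$$

The Appendix contains the proofs. By the lemma, a strong tilt selects the same latent cohort in both groups. Since $c$ and $M$ may be unknown, define

$$\tau_\sigma\equiv\limsup_{\rho\to\infty}\ \limsup_{r\to\infty}\ \Delta(r\,\theta(\sigma,\rho)),$$

which depends only on the observed distribution.

**Theorem 1.** *Under Assumptions 1–6, take $\theta$ as in Lemma 1. For $r\ge c^{-1}\log(2/\kappa)$,*

$$|\Delta(r\theta)-\tau|\le C(1+r)e^{-cr/2},\tag{2}$$

*where $C$ depends only on $S,\kappa,\theta$. Consequently:*

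1. *If signs are stable, then $\tau=\tau_\sigma$ whenever $\sigma_2\ne\sigma_3$, for every finite $K$.*
2. *If $K<2^{m-1}$, then $\tau$ is the median of the $2^m$ values $\tau_\sigma$.*

With stable signs, an upward tilt in period 2 selects units hit by every positive event. A downward tilt in period 3 then selects those among them who are hit by every negative event. No unrecorded event remains to occur.

### 2.2 How Many Events Can Go Unrecorded

With unstable signs, each extra period roughly doubles the number of events that Theorem 1 tolerates. No other use of the data does better.

**Theorem 2.** *For every $m\ge1$, there are two structures with $K=2^{m-1}$ that satisfy Assumptions 1–6 and generate the same observed distribution, but have $\tau=0$ and $\tau=1$. Hence, under Assumptions 1–6, $\tau$ is identified among structures with at most $K$ unrecorded events if and only if $K<2^{m-1}$.*

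Both structures have bounded outcomes, independent additive events, a constant target effect, and identical pre-treatment distributions in the two groups. They also satisfy Assumption 7(a) below. The case $m=1$ shows that two pre-treatment periods can fail with a single event.

### 2.3 Heavy Tails and Parallel Trends in Means

With heavy tails, large early changes mostly reflect noise, and (1) may not exist for real $\theta$. It still exists for small imaginary $\theta$, which is enough under independence. Let $(W^\circ,Z^\circ)$ be $(W,Z)$ computed from the path $Y_s(G,\infty)$.

**Assumption 7 (Separable Events).**

- *(i) $Y_s(g',h)=Y_s(g',\infty)+B_s(h)$ for all $s,g',h$.*
- *(ii) Within each group, $(H,B)$ is independent of $(W^\circ,Z^\circ)$.*
- *(iii) For each early cohort $h$, the law of $(B_s(h))_{s\le t}$ given $H=h$ is the same in both groups.*

*In addition, one of the following holds.*

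- *(a) The law of $(Y_s(\infty,\infty)-Y_1)_{s\le t}$ is the same in both groups, and $\mathbb E_1[Y_t(g,\infty)-Y_t(\infty,\infty)\mid W^\circ]=\tau$.*
- *(b) $\mathbb E_d[Y_t(\infty,\infty)-Y_{g-1}(\infty,\infty)]$ is the same in both groups. Within each group, $W^\circ$ is Gaussian and $Z^\circ$ has finite variance.*

The unrecorded events may still interact and depend on each other. Case (a) needs only finite means. Case (b) allows the law of $W^\circ$ to differ across groups, and allows trends and target effects to depend on $W^\circ$ in any way.

**Theorem 3.** *Under Assumptions 1–3 and 7, $\tau$ is identified among structures with stable signs and any finite $K$. It is also identified among structures with arbitrary signs and $K<2^{m-1}$.*

Along a complex line, $\Delta$ is the sum of an entire function and a ratio generated by the unrecorded events. The proof shows that this split is unique up to a constant, and Lemma 1 determines the constant. The bound $M$ cannot simply be removed: Appendix A.6 gives a counterexample whose effects have exponential tails.

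## 3 Aggregation, Estimation, and Inference

Take $m=2$, stable signs, and $n$ observations per group. Treat $c,M,\kappa,S$ and an integer $J$ as fixed and known. The number of events is unknown, although overlap implies $2^K\le1/\kappa$. Consider three classes:

- $\mathcal P_1$ satisfies Assumptions 1–6.
- $\mathcal P_2$ satisfies Assumptions 1–3 and 7(a), with $\mathbb E_d[\|W\|^4+Z^4]\le S^4$.
- $\mathcal P_3$ is the part of $\mathcal P_2$ in which, within each group, $(B_2(H),B_3(H))$ is discrete and each of its values has probability at least $1/J$.

Class $\mathcal P_3$ allows early effects that depend only on the dates, while later effects vary freely across units. Let $\mathcal R_n(\mathcal P)\equiv\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|$.

**Theorem 4.** *There is $C$, depending only on $c,M,\kappa,S,J$, such that for all large $n$,*

$$\begin{aligned}
e^{-C\sqrt{\log n}}&\le\mathcal R_n(\mathcal P_1)\le e^{-\sqrt{\log n}/C},\\
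n^{-C/\log\log n}&\le\mathcal R_n(\mathcal P_2)\le n^{-1/(C\log\log n)},\\
C^{-1}n^{-1/2}&\le\mathcal R_n(\mathcal P_3)\le Cn^{-1/2}.
\end{aligned}$$

*The lower bounds require $M/c$, $S/c$ and $1/\kappa$ to exceed an absolute constant.*

All three estimators use $\theta=(1+2M/c,\,-1)$. For $\mathcal P_1$, I use the sample analogue of $\Delta(r\theta)$, with $r$ a small multiple of $\sqrt{\log n}$ and denominators floored at $e^{-rS\|\theta\|}$.

For the other classes, let $R=2M\|\theta\|_1$ and $u_0=1/\max(R,S\|\theta\|)$. Let $\hat\Delta(iu\theta)$ be the sample analogue of (1), with each denominator projected onto $\{\operatorname{Re}z\ge1/2\}$. Consider bias functions

$$b(z)=\frac{\int f(x)e^{zx}\,d\nu(x)}{\int e^{zx}\,d\nu(x)},\qquad \nu\text{ a probability law on }[-R,R],\quad |f|\le4M.\tag{3}$$

For $\mathcal P_2$, require

$$|b(r)|\le(8M/\kappa)e^{-cr}\quad\text{for all }r\ge0.\tag{4}$$

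For $\mathcal P_3$, require instead that $\nu$ has at most $J^2$ support points, that its largest point $\bar x$ has mass at least $J^{-2}$, and that $f=0$ on $(\bar x-c,\bar x]$. The estimator is the constant $a$ in a pair that minimizes, to within $1/n$,

$$\sup_{|u|\le u_0}|\hat\Delta(iu\theta)-a-b(iu)|.\tag{5}$$

Dividing an upper bound in Theorem 4 by $\alpha$ gives the half-width of a uniformly valid $1-\alpha$ interval, by Markov's inequality. The interval is conservative. Any fixed weighted average over cells $(g,t)$ that satisfy the assumptions inherits the upper bounds.

## 4 Illustration: Bias with Flat Pre-Trends

In Tsai's Table 1, 96.4% of treated states and 57.9% of control states experience the confounding event. I borrow these shares for a hypothetical population.

Let $g=4$, and let one unrecorded event permanently lower the outcome by 1. In both groups, 10% of units experience it in period 2 and 10% in period 3. The remaining onsets fall between $g$ and $t$. Under Assumption 7(a), pre-treatment changes have the same distribution in both groups. If $W^\circ$ and $Z^\circ$ have light tails, then for $\theta=(-3,1)$,

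$$\Delta(r\theta)-\tau=\frac{-0.385}{0.8+0.1e^{2r}+0.1e^{-r}}.$$

| Tilt $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Bias | −0.385 | −0.244 | −0.061 | −0.009 |

No comparison of pre-treatment changes can detect this bias. The tilted DiD reveals it by varying with $r$, and removes it as $r$ grows.

## 5 Discussion

Under the assumptions above, the dates of confounding events are not needed to remove the omitted event bias. The method does not cover events with no pre-treatment precedent, events that recur, or interactions between the target and the unrecorded events. The constants also deteriorate as early-confounded units become rare, so it is suited to large individual-level panels rather than panels of states. The exact constants in the first two exponents of Theorem 4, and adaptation to unknown $c$ and $M$, remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $h^*_k$ be the first early $s$ with $e_{ks}=\sigma_s$. Take $h\ne h^*$, and let $s$ be the first period in which $\{k:h_k=s\}\ne\{k:h^*_k=s\}$. Since $h^*$ is an early cohort, $s\le m+1$. By Assumption 1, $B(h)$ and $B(h^*)$ agree before $s$.

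Convert the period-$s$ onsets of $h$ into those of $h^*$, one event at a time. An event that is switched on has $e_{ks}=\sigma_s$. An event that is switched off has $h^*_k>s$, and so $e_{ks}=-\sigma_s$. By Assumptions 1 and 2, each step raises $\sigma_sB_s$ by at least $c$, and there is at least one step. With $j=m+1-s$,

$$U(h^*)-U(h)\ge c\rho^j-2M\,\frac{\rho^j-1}{\rho-1}\ge c\rho^j-c(\rho^j-1)=c.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $V=\theta'W$ and $V(h)=\sum_s\theta_s(Y_s(\infty,h)-Y_1)$. Then $V=V(H)$ in both groups, and $V(h)\le V(h^*)-c$ for $h\ne h^*$. Since $V(h^*)$ is a function of $\mathcal Y$, overlap gives

$$\mathbb E_d[e^{rV}1\{H\ne h^*\}]\le e^{-cr}\,\mathbb E_d[e^{rV(h^*)}]\le\frac{e^{-cr}}{\kappa}\,\mathbb E_d[e^{rV}1\{H=h^*\}].\tag{6}$$

Let $\tilde{\mathbb E}_d$ denote expectation under the weights $e^{rV}/\mathbb E_de^{rV}$. By (6), the tilted probability $q_d$ of $H\ne h^*$ satisfies $q_d\le e^{-cr}/\kappa\le1/2$.

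Given $H=h^*$, the pair $(W,\,Y_t(\infty,h^*)-Y_{g-1})$ has the same law in both groups, by Assumption 4. In the treated group, $Z$ adds a target effect whose mean given $W$ is $\tau$, by Assumption 5. Therefore

$$\tilde{\mathbb E}_1[Z\mid H=h^*]-\tilde{\mathbb E}_0[Z\mid H=h^*]=\tau.$$

By Cauchy–Schwarz and $q_d\le 1/2$,

$$\big|\tilde{\mathbb E}_dZ-\tilde{\mathbb E}_d[Z\mid H=h^*]\big|=\big|\tilde{\mathbb E}_d[Z1\{H\ne h^*\}]-q_d\tilde{\mathbb E}_d[Z\mid H=h^*]\big|\le2\big(q_d\tilde{\mathbb E}_dZ^2\big)^{1/2}.$$

Assumption 6 implies

$$\mathbb E_de^{2rV}\le2e^{r^2S^2\|\theta\|^2},\qquad \mathbb E_de^{rV}\ge e^{-rS\|\theta\|}.\tag{7}$$

Jensen's inequality and Cauchy–Schwarz then give

$$\frac{\tilde{\mathbb E}_dZ^2}{2S^2}\le\log\tilde{\mathbb E}_de^{Z^2/(2S^2)}\le\log\frac{(2\,\mathbb E_de^{2rV})^{1/2}}{\mathbb E_de^{rV}}\le C(1+r^2).$$

This proves (2), so $\tau_\sigma=\tau$ for every good $\sigma$. With stable signs, every $\sigma$ with $\sigma_2\ne\sigma_3$ is good. In general, at least $2^m-K$ sign vectors are good, which is a strict majority when $K<2^{m-1}$. ∎

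### A.3 Proof of Theorem 2

Here and in A.6, controls are never treated, $Y_1=0$, and outcomes are constant over periods $m+1,\dots,g-1$ and over $g,\dots,T$. Thus $(W,Z)$ determines the panel. Effects at unused dates are set to zero.

Let $K=2^{m-1}$, and list the vertices of $\{0,1\}^m$ as $v_1,\dots,v_{2K}$. Represent a law of $(W,Z)$ by its generating function $\mathbb E[x^Wz^Z]$, and define

$$P_l=2^{-m}\Big(z\sum_{i\le l}x^{v_i}+\sum_{i>l}x^{v_i}\Big),\qquad l=0,\dots,2K.$$

Note that $P_{2K}=zP_0$.

For each $l\ge1$, construct an event as follows. It occurs in period $j+1$ with probability $2^{-j}$, for $j=1,\dots,m$. For that date, draw $v_i$ uniformly among the vertices whose first difference from $v_l$ is in coordinate $j$. The event adds $v_i-v_l$ to $W$ and $1\{i<l\}$ to $Z$.

With the remaining probability $2^{-m}$, the event is not early. In its *active* version it then occurs in period $g$ and adds 1 to $Z$. In its *inactive* version it never occurs. Its contribution has generating function $x^{-v_l}P_l$ when active and $x^{-v_l}P_{l-1}$ when inactive.

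Draw all dates, potential effects, and event-free outcomes independently within each group, and add the effects. The two structures are:

| | First structure | Second structure |
|---|---|---|
| Events | $l=1,\dots,K$ | $l=K+1,\dots,2K$ |
| Active in | treated group only | control group only |
| Law of $(W,Z)$ under $Y(\infty,\infty)$, both groups | $x^{v_1+\dots+v_K}\prod_{l=K+1}^{2K-1}P_l$ | $x^{v_{K+1}+\dots+v_{2K}}z^{-1}\prod_{l=1}^{K-1}P_l$ |
| Target effect | 0 | 1 |

Multiplying out, both structures give

$$\prod_{l=1}^{2K-1}P_l\ \text{ in the treated group},\qquad\prod_{l=0}^{K-1}P_l\prod_{l=K+1}^{2K-1}P_l\ \text{ in the control group}.$$

Effects are zero before onset. The onset effect of event $l$ in period $j+1$ is the nonrandom number $1-2v_{lj}$. So Assumptions 1–3 hold with $c=1$, $M=2K$ and $\kappa=2^{-mK}$. The two versions of an event agree at early dates, the target effect is constant, and all variables are bounded. Hence Assumptions 4–6 and 7(a) hold. Theorem 1 supplies the converse. ∎

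### A.4 Proof of Theorem 3

*Step 1: decomposition.* Take $\theta$ as in Lemma 1. Write $U=U(H)$ and $X=B_t(H)-B_{g-1}(H)$. Let $\Delta^\circ$ be (1) computed from $(W^\circ,Z^\circ)$. For imaginary $z$ at which the denominators in (1) are nonzero, Assumption 7(i)–(ii) gives

$$\Delta(z\theta)=\Delta^\circ(z\theta)+b(z),\qquad b(z)\equiv\frac{\mathbb E_1[Xe^{zU}]}{\mathbb E_1[e^{zU}]}-\frac{\mathbb E_0[Xe^{zU}]}{\mathbb E_0[e^{zU}]}.\tag{8}$$

Draw $(U^1,X^1)$ and $(U^0,X^0)$ independently from the two groups. Then $b$ has the form (3), with $R=2M\|\theta\|_1$, with $\nu$ the law of $U^1+U^0$, and with $f(x)=\mathbb E[X^1-X^0\mid U^1+U^0=x]$.

Inequality (6) also holds with $U$ in place of $V$. Under the weights $e^{rU}$, the mean of $X$ given $H=h^*$ is common to both groups, by 7(iii). Since $|X|\le2M$, each group's tilted mean is within $4Me^{-cr}/\kappa$ of this common value. This proves (4).

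In case (a), $\Delta^\circ(z\theta)=\tau$. In case (b), its numerators are entire by Cauchy–Schwarz, and its denominators are exponentials of polynomials. In both cases it extends to an entire function with value $\tau$ at zero.

*Step 2: uniqueness.* Take two observationally equivalent structures from the same class in the theorem, and mark the second with a tilde. Some $\sigma$ is good for both, because either both have stable signs or $K+\tilde K<2^m$. Choose $\rho$ large enough for both. By (8) and the identity theorem, the entire function $F(z)=\Delta^\circ(z\theta)-\tilde\Delta^\circ(z\theta)$ equals $\tilde b(z)-b(z)$.

I use two classical results.

- *Krein's theorem.* If an entire function is a ratio of bounded analytic functions on each of $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$, then it has exponential type. If it is not identically zero, its type is $\max_\pm\limsup_{r\to\infty}r^{-1}\log|F(\pm r)|$ (Rosenblum and Rovnyak, 1994, Theorems 6.17–6.18).
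- An entire function of exponential type zero that is bounded on the real line is constant (Boas, 1954, Theorem 6.2.4, with Liouville's theorem).

The function $\tilde b-b$ is a ratio of Laplace transforms of measures on a bounded interval $[-A,A]$. Multiplying both transforms by $e^{-Az}$, or by $e^{Az}$, makes them bounded on the corresponding half-plane. Also, $\tilde b-b$ is bounded on the real line by (3). So $F$ is constant, and (4) gives

$$\tau-\tilde\tau=F(0)=\lim_{r\to\infty}F(r)=0.\qquad\blacksquare$$

### A.5 Proof of Theorem 4: Upper Bounds

*Class $\mathcal P_1$.* By (7) and Cauchy–Schwarz, for $r\ge1$ the sample means of $e^{rV}$ and $Ze^{rV}$ have variances at most $Ce^{Cr^2}/n$. The true and floored denominators are at least $e^{-rS\|\theta\|}$. With (2), the risk is at most

$$Ce^{Cr^2}n^{-1/2}+C(1+r)e^{-cr/2}.$$

Choosing $Cr^2=\tfrac14\log n$ gives the bound.

*Sampling error in $\mathcal P_2$ and $\mathcal P_3$.* For $|u|\le u_0$, we have $\operatorname{Re}\mathbb E_de^{iuV}\ge1-u^2\mathbb E_dV^2/2\ge1/2$. Hence $\Delta(iu\theta)=\tau+b(iu)$ on this interval.

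By the fourth-moment bound, the sample means of $e^{iuV}$ and $Ze^{iuV}$, and their derivatives in $u$, have variances at most $C/n$. Integrating the derivatives from zero shows that

$$\delta_n\equiv\sup_{|u|\le u_0}|\hat\Delta(iu\theta)-\Delta(iu\theta)|\quad\text{satisfies}\quad\mathbb E\delta_n\le Cn^{-1/2}.$$

Select the fitted pair $(\hat a,\hat b)$ from a countable dense set of candidates, so that it is measurable. Provided $(\tau,b)$ is feasible, the two fitted curves differ by at most $\delta\equiv2\delta_n+1/n$ on the interval. Evaluating at zero gives $|\hat a-\tau|\le\delta+8M$.

Let $Q,\hat Q$ be the denominators of $b,\hat b$ in (3), and define

$$\Psi(z)\equiv Q(z)\hat Q(z)\,[\hat a-\tau+\hat b(z)-b(z)]=\int e^{zx}\,d\mu(x).\tag{9}$$

The signed measure $\mu$ is supported on $[-2R,2R]$ and has total variation at most $\delta+16M$. Moreover, $|\Psi(iu)|\le\delta$ for $|u|\le u_0$.

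*Class $\mathcal P_2$.* The true pair is feasible by A.4. Suppose $\delta\le3n^{-1/4}$, and let $p$ be the Taylor polynomial of $\Psi$ of degree $L\geq100$. Then

$$|\Psi(z)-p(z)|\le C\,\frac{(2R|z|)^{L+1}e^{2R|z|}}{(L+1)!}.$$

Since $Ru_0\le1$, it follows that $|p(iu)|\le\delta+C(2e/L)^L$ for $|u|\le u_0$.

Bernstein's growth inequality says that a polynomial of degree $L$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|z|)^L$ at any complex $z$. At $r=u_0L/100$, it gives

$$|p(r)|\le(0.03L)^L\,[\delta+C(2e/L)^L].$$

The Taylor remainder at $r$ is at most $C(0.06)^L$, and $Q(r)\hat Q(r)\ge e^{-2Rr}\ge e^{-0.02L}$. Substituting in (9) and using (4),

$$|\hat a-\tau|\le L^L\delta+C2^{-L}+(16M/\kappa)e^{-cu_0L/100}.$$

Take $L=\lfloor\log n/(8\log\log n)\rfloor$, so that $L^L\le n^{1/8}$. The right side is at most $n^{-1/(C\log\log n)}$. By Markov's inequality, the event $\delta>3n^{-1/4}$ adds only $O(n^{-1/4})$ to the risk.

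*Class $\mathcal P_3$.* I first check feasibility. Let $u^*$ be the largest value of $U$ given $H=h^*$, which is common to both groups. Overlap implies $U(h^*)\le u^*$ almost surely in each group. By Lemma 1, $U\le u^*-c$ whenever $H\ne h^*$.

Thus $\nu$ has at most $J^2$ support points, and its largest is $2u^*$, with mass at least $J^{-2}$. If $U^1+U^0>2u^*-c$, both units belong to cohort $h^*$. Given this membership they are i.i.d., so $f=0$ on that range by symmetry.

Next I annihilate the lower exponents, as in Prony's method. Let $\bar y$ be the largest support point of $\nu*\hat\nu$. On $(\bar y-c,\bar y]$, only points where $f$ and $\hat f$ vanish contribute to $\mu$. So $\mu=(\hat a-\tau)\,\nu*\hat\nu$ there. List the remaining support points as $y_1,\dots,y_j$, with $j\le J^4$, and set

$$\Pi(x)=\prod_{l=1}^j\sin(\omega(x-y_l)),\qquad\omega=\min\{u_0J^{-4},\,1/(4R)\}.$$

Expanding the sines writes $\Pi$ as a combination of functions $e^{iux}$ with $|u|\le u_0$, whose coefficients have absolute sum at most 1. Hence $|\int\Pi\,d\mu|\le\delta$.

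On the other hand, $\Pi$ vanishes at every $y_l$ and is positive on $(\bar y-c,\bar y]$. Keeping only the term at $\bar y$,

$$|\hat a-\tau|\,J^{-4}(\sin\omega c)^{J^4}\le\delta.$$

Taking expectations completes the proof. ∎

### A.6 Proof of Theorem 4: Lower Bounds

Rescale so that $c=1$. Suppose two structures have targets that differ by $\eta$, and their laws within each group differ by $o(1/n)$ in total variation. Le Cam's two-point inequality then gives a minimax risk of at least $\eta/4$ for large $n$.

*Class $\mathcal P_1$.* Let $W^\circ\sim N(0,I_2)$. Independently, one event occurs in period 2 or period 3, each with probability $1/4$, and permanently adds 1. Call the other units late. The odds of being early given $W=w$ are

$$O(w)=\tfrac12e^{w_2+w_3-1}+\tfrac12e^{w_3-1/2}\le e^{2\|w\|}.$$

Let $\xi$ be an independent uniform variable on $[0,1]$. In the first structure, late units never experience the event, the target effect is zero, and $Z=1\{\xi\le1/2\}$.

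In the second structure, the target effect is $1\{1/2<\xi\le1/2+\eta\}$, so $\tau=\eta$. Late treated units experience the event in period $g$. Its effect, which lies in $\{-1,0\}$, is chosen so that

$$Z=1\{\xi\le1/2-\min(\eta O(W^\circ),1/2)\}.$$

Both structures belong to $\mathcal P_1$, and their control laws coincide. In the treated group, $P(Z=1\mid W)=1/2$ in both whenever $\eta O(W)\le1/2$. The distance is therefore at most $P(e^{2\|W\|}>1/(2\eta))$. This is $o(1/n)$ for $\eta=e^{-C\sqrt{\log n}}$ with $C$ large.

*Class $\mathcal P_2$, step 1: an exact equivalence with unbounded effects.* Write convolution of laws of $(W,Z)$ as a product. Let $1$ be the point mass at zero, $z$ a unit shift in $Z$, and $\varphi$ standard Gaussian noise in $W$. Let $\Phi$ be the law on $W$ that is uniform on $[1,2]^2$ with probability $1/2$ and equals $(0,1)$ otherwise. For small $\eta$, put

$$\gamma=\frac{\eta}{1-\eta},\qquad A=1-\eta+\eta z,\qquad\Gamma=(1-\gamma)\sum_{j\ge0}\gamma^j\Phi^j.$$

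There is one event. An early effect on $W$ corresponds to date 2 if its first coordinate is positive, and to date 3 otherwise. An onset in period $g$ adds 1 to $Z$. Potential effects are drawn independently of the date.

| | First structure | Second structure |
|---|---|---|
| Law of $(W,Z)$ under $Y(\infty,\infty)$ | $\varphi A\Gamma$ | $\varphi$ |
| Independent target effect | 0 | Bernoulli($\eta$) |
| Probability of early onset | $1/2$ | $1/(2-2\eta)$ |
| Law of the early effect | $\Phi$ | $A\Phi\Gamma$ |
| Chance of onset at $g$ if not early (treated, control) | $1,\ 0$ | $1,\ \eta$ |

Since $\Gamma(1-\eta-\eta\Phi)=1-2\eta$, the event's contributions in the second structure are

$$\frac{A\Phi\Gamma+(1-2\eta)z}{2-2\eta}=\Gamma\,\frac{\Phi+z}2,\qquad\frac{A\Phi\Gamma+(1-2\eta)A}{2-2\eta}=A\Gamma\,\frac{\Phi+1}2$$

for treated and control units, respectively. Both structures therefore give the treated law $\varphi A\Gamma(\Phi+z)/2$ and the control law $\varphi A\Gamma(\Phi+1)/2$. Their targets are $0$ and $\eta$. They satisfy every condition of $\mathcal P_2$, except that $\Phi\Gamma$ has unbounded support.

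*Step 2: restoring boundedness.* Write $\Phi\Gamma=(1-\gamma)\Phi+\gamma\Phi^2\Gamma$. A draw from $\Phi^2\Gamma$ has coordinates in $[0,2(2+N)]$, where $P(N=j)=(1-\gamma)\gamma^j$. If $\gamma\le2^{-2L-1}$, then

$$\mathbb E(2+N)^{2L}\le\sum_{j\geq0}\gamma^j2^{2L(j+1)}\le2^{2L+1}.\tag{10}$$

Let $\ell_j$ be the orthonormal Legendre polynomials on $[1,2]$. They satisfy $|\ell_j(x)|\le\sqrt{2j+1}\,(7+4|x|)^j$ for real $x$. Define a signed density on $[1,2]^2$ by

$$\psi(x,y)=\sum_{j,k\le L}\ell_j(x)\ell_k(y)\int\ell_j\otimes\ell_k\,d(\Phi^2\Gamma).$$

It matches all moments of $\Phi^2\Gamma$ through total degree $L$. By (10), $|\psi|\le C_0^L$ for an absolute constant $C_0$.

Set $\gamma=C_1^{-L}$ with $C_1$ large. Then $\bar\Phi=(1-\gamma)\Phi+\gamma\psi$ is a probability law on $[1,2]^2\cup\{(0,1)\}$. Replacing $\Phi\Gamma$ by $\bar\Phi$ in the second structure puts both structures in $\mathcal P_2$, with $M=3$, $\kappa=1/5$, and an absolute $S$.

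For a shift $x$, rotation invariance and the Hermite norm give $\|(x\cdot\nabla)^{L+1}\varphi\|_1\le\|x\|^{L+1}\sqrt{(L+1)!}$. Expand $\varphi(\cdot-x)$ to order $L$ with integral remainder. The polynomial terms cancel because the moments match. By (10),

$$\|\varphi\,(\bar\Phi-\Phi\Gamma)\|_1\le C^L/\sqrt{(L+1)!}.$$

This bounds the distance between the observed laws. It is $o(1/n)$ for $L=\lceil3\log n/\log\log n\rceil$, while $\eta\ge\gamma/2\ge n^{-C/\log\log n}$.

*Class $\mathcal P_3$.* With no unrecorded events, $W=0$, and $Z\sim N(\tau D,1)$ for $|\tau|\le1$, the class contains a normal location model. Its minimax risk is of order $n^{-1/2}$. ∎
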